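# Aging and selection of firing rate distributions in excitatory spiking networks with slow Hebbian traces

Claude

*Autonomous unpublished manuscript*

## Abstract

In networks of leaky integrate-and-fire (LIF) neurons whose synapses follow pre- and postsynaptic spike traces, mean-field theory gives each neuron an implicit equation for its firing rate. This equation can have several roots, and the theory does not say which one is adopted. We answer this question from the spiking dynamics, in the limit of a long trace time constant $\tau_p$. We consider excitatory networks of size at most exponential in $\tau_p$, with heterogeneous in-degrees of order $K\gg\tau_p$, non-assortative connectivity, weights of order $1/K$, white-noise external input and a nondecreasing product rule. Synapses are either pulses, with mean coupling below a threshold, or slow, with arbitrary coupling. Starting from empty traces, and under a generic nondegeneracy condition, we prove that the rate and weight distributions at time $e^{\beta\tau_p}$ are given by a scalar equation that depends on $\beta$. If the equation for $\beta=\infty$ has a unique solution, the network eventually forgets its initial traces and weights, and each neuron fires at the root that minimizes an explicit potential. When neurons are bistable, an interval of rates is forbidden, and the distribution can drift through a continuum of mean-field solutions. The potential involves the whole interspike interval law, and a Poisson approximation can select the wrong root.

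**Keywords:** leaky integrate-and-fire, synaptic plasticity, mean-field, large deviations, metastability

## Introduction

Mean-field theory predicts the stationary rates of LIF neurons from the statistics of their input [2, 3], and it accounts for the rate distributions produced by heterogeneous degrees [4]. Plasticity adds a second feedback loop, because the weights that determine the rates are themselves determined by the rates [5].

Vegué, Allard and Desrosiers [1] closed this loop for plasticity mediated by spike traces. A slowly degrading trace estimates its neuron's rate, so they replaced traces by rates and obtained self-consistent equations for the rate and weight distributions. They left open the uniqueness and stability of the stationary state, and the role of trace fluctuations.

These questions are linked. A neuron's incoming weights depend on its own trace, so its rate appears on both sides of its mean-field equation. In [1] an unspecified root of that equation is used. If a positive fraction of neurons has several roots, different choices produce different distributions, and equations for the means cannot decide among them.

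Here we show that the decision is made by rare fluctuations of the traces, even though their typical fluctuations vanish. We work with the finite spiking network and assume neither Poisson firing nor independence between neurons. For the excitatory, large-degree networks specified below, we obtain the rate and weight distributions on each exponential time scale (Theorem 1) and at equilibrium (Theorem 2), under the conditions on a scalar equation stated there. We then give a criterion for forbidden rates and aging, that is, a drift of the distribution with the logarithm of time (Theorem 3).

Rigorous work on integrate-and-fire populations includes well-posedness and long-time behavior with fixed weights [6, 7], and local stability with short-term depression [8]. Mean-field descriptions exist for learning driven by population activity [9] and for binary neurons with stochastic plasticity [10], and averaging principles exist for single synapses [11]. Multistability due to bistable units or Hebbian feedback is known in other models [12–15]. The description of a small-noise system by a different state on each exponential time scale is due to Freidlin and Wentzell [16]. It has been extended to fully coupled averaging [17] and to nonlinear perturbations [18], where a self-consistent quantity evolves with the logarithm of time. We borrow this picture, the large deviation exponent of renewal counts [19], and the reduction of slow synapses to rate equations [20]. To our knowledge, the selection rule and its derivation from a recurrent spiking network are new.

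## The neuronal network model

### The neuronal dynamics

Time is measured in membrane time constants, and we write $T=\tau_p$. The voltage of neuron $i\in\{1,\dots,N\}$ obeys

$$dV_i=(\mu_0-V_i)\,dt+\sigma\,dB_i+I_i(dt), \tag{1}$$

where $\sigma>0$ and the $B_i$ are independent Brownian motions. When $V_i\ge V_\theta$ the neuron spikes, and its voltage is held at $V_r<V_\theta$ for a time $\tau_r>0$. Let $\xi_i$ be the counting measure of its spikes. With adjacency matrix $(a_{ij})$, weights $\omega_{ij}/K$ and delays $d_j$ in a fixed interval $[d_-,d_+]\subset(0,\infty)$, put

$$S_i(dt)=\frac1K\sum_j a_{ij}\,\omega_{ij}(t)\,\xi_j(dt-d_j).$$

We consider two kinds of synapses.

- **Model P (pulses, as in [1]).** $I_i=S_i$.
- **Model S (slow synapses).** $I_i(dt)=y_i\,dt$, where $\tau_s\,dy_i=-y_i\,dt+S_i(dt)$ and $y_i(0)=0$.

### The connectivity structure

We consider a sequence of networks with

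$$T\to\infty,\qquad K/T\to\infty,\qquad \log N=O(T). \tag{H1}$$

The scaled in-degrees $k_i=K^{-1}\sum_j a_{ij}$ lie in a fixed interval $[k_{\min},k_{\max}]\subset(0,\infty)$. We assume that there are atomless laws $\rho$ and $\rho^{\rm pre}$ such that

$$\frac1N\sum_i\delta_{k_i}\to\rho,\qquad \max_i\sup_{E\text{ interval}}\Big|\frac1K\sum_j a_{ij}1_{\{k_j\in E\}}-k_i\,\rho^{\rm pre}(E)\Big|\to0. \tag{H2}$$

By Chernoff's bound, this holds with probability tending to one when edges are drawn independently with the degree-dependent probabilities of [1] and all degrees are of order $K$. In that case $\rho^{\rm pre}$ is the in-degree law biased by out-degree.

### The plasticity rule

The normalized traces and the weights follow

$$T\,dx_i=-x_i\,dt+\xi_i(dt),\qquad \dot\omega_{ij}=\lambda(x_j,x_i)\,\big[f(x_j)g(x_i)-\omega_{ij}\big]. \tag{2}$$

Put $x_{\max}=1+1/\tau_r$. We assume:

**(H3)** On $[0,x_{\max}]$, the functions $f,g$ are Lipschitz, nonnegative, nondecreasing and positive away from $0$, and $\lambda$ is continuous and positive.

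The modified Oja rule of [1] has $f(x)=g_0x$, $g(x)=x/(x^2+\varepsilon_0)$ and $\lambda=x_i^2+\varepsilon_0$. It satisfies (H3) if $\varepsilon_0\ge x_{\max}^2$. For smaller $\varepsilon_0$, Theorem 1 still holds as long as the selected rates stay below $\sqrt{\varepsilon_0}$, in the sense made precise at the end of section S5.

Let $\omega_{\max}=f(x_{\max})g(x_{\max})$, $m_{\max}=f(x_{\max})x_{\max}$ and $u_{\max}=k_{\max}\omega_{\max}x_{\max}$. Initially $V_i\in[V_r,V_\theta)$, $x_i\in[0,1/\tau_r]$ and $\omega_{ij}\in[0,\omega_{\max}]$, with no neuron refractory and no spike in transit. Refractoriness then keeps $x_i\le x_{\max}$. Our last assumption is:

**(H4)** In model S, $\tau_s\to\infty$ and $\tau_s/T\to0$. In model P, $\Gamma\,\omega_{\max}\int k\,\rho^{\rm pre}(dk)<1$, where the constant $\Gamma$ of Lemma 5 depends only on the parameters of a single neuron and on $u_{\max}$.

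The condition for model P restricts the mean coupling. It allows individual neurons to receive strong input.

## Mean-field formalism

Let $D_u$ be the interspike interval of a neuron that receives the constant input $I(dt)=u\,dt$. Its rate $\phi(u)=1/\mathbb E D_u$ is given by the Siegert formula [3]. In our scaling the recurrent variance and the Gaussian corrections of [1] vanish, and the equations of [1] reduce to

$$\nu(k)=\phi\big(km\,g(\nu(k))\big),\qquad m=\int f(\nu(k))\,\nu(k)\,\rho^{\rm pre}(dk). \tag{3}$$

We call $h=km$ the *field* of a neuron. The problem is to choose among the roots of $x=\phi(hg(x))$.

### The spike trace

For $0<x<1/\tau_r$, define $p(x,u)$ as the nonzero root of

$$\mathbb E\,e^{\,p(1-xD_u)}=1, \tag{4}$$

with $p=0$ when $x=\phi(u)$. Set $p=-\infty$ at $x=0$ and $p=+\infty$ for $x\ge1/\tau_r$. Section S1 shows that $p$ is well defined and continuous, has the sign of $x-\phi(u)$, and is strictly decreasing in $u$ where it is finite. The Laplace transform of $D_u$ [21] makes (4) explicit in terms of Hermite functions $H$:

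$$p\,(1-x\tau_r)=\log\frac{H_{-px}\big((\mu_0+u-V_\theta)/\sigma\big)}{H_{-px}\big((\mu_0+u-V_r)/\sigma\big)}.$$

The *potential* of a trace in a field $h\ge0$ is

$$U_h(x)=\int_{\phi(0)}^x p\big(y,hg(y)\big)\,dy. \tag{5}$$

Its critical points are the roots of $x=\phi(hg(x))$. To see why it matters, note that one interspike interval changes the trace by about $(1-xD)/T$. Equation (4) thus says that $e^{TU_h(x)}$ is nearly a martingale.

### The selection rule

For $\beta\in(0,\infty)$, let $z_\beta(h)$ be the infimum of the points $z$ with $U_h(z)-\min_{(0,z]}U_h>\beta$, and let $z_\infty(h)=1/\tau_r$. Define

$$\Phi_\beta(h)=\text{the largest minimizer of }U_h\text{ on }(0,z_\beta(h)].$$

This is the bottom of the deepest well that can be reached from $0$ by climbing barriers of height at most $\beta$. It is a root of $x=\phi(hg(x))$ and is nondecreasing in $h$ and $\beta$ (Lemma 3). The function $\Phi_\infty$ picks the global minimum. It jumps from a root $x_-$ to a root $x_+$ at a field that satisfies the equal-area rule

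$$\int_{x_-}^{x_+}p\big(x,hg(x)\big)\,dx=0. \tag{6}$$

The closed mean-field equation is

$$m=\Psi_\beta(m):=\int f\big(\Phi_\beta(km)\big)\,\Phi_\beta(km)\,\rho^{\rm pre}(dk). \tag{7}$$

The function $\Psi_\beta$ is nondecreasing, with values in $(0,m_{\max})$. It is continuous because $\rho^{\rm pre}$ has no atoms. Let $m_\beta$ be its least fixed point.

We call $m_\beta$ *nondegenerate* if $\Psi_\beta(m)<m$ along a sequence $m\downarrow m_\beta$. This holds if the fixed point is unique. It also holds for all but countably many values of a prefactor $c$ multiplying $f$. Indeed, the prefactor replaces $\Psi_\beta$ by $c\Psi_\beta$, and the intervals between the least fixed point and $\inf\{m:c\Psi_\beta(m)<m\}$ are disjoint for distinct $c$.

### Firing rate and weight distributions

We say that the network *follows the profile* $\nu(\cdot)$ along a sequence of times $t$ if, with $\nu_i=\nu(k_i)$,

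$$\frac1N\sum_i\mathbb E\Big[|x_i(t)-\nu_i|+\Big|\frac{\xi_i((t-T,t])}{T}-\nu_i\Big|\Big]+\frac1{NK}\sum_{i,j}a_{ij}\,\mathbb E\big|\omega_{ij}(t)-f(\nu_j)g(\nu_i)\big|\to0.$$

The firing rate distribution then converges to the law of $\nu(k)$ with $k\sim\rho$. The distribution of the scaled weights converges to the law of $f(\nu(k'))g(\nu(k''))$, where $k'\sim\rho^{\rm pre}$ and $k''$ independently has law proportional to $k\,\rho(dk)$.

**Theorem 1 (exponential time scales).** *Assume (H1)–(H4) and $x_i(0)=0$ for all $i$. Let $\beta\in(0,\infty)$ and suppose that $m_\beta$ is nondegenerate. If $T^{-1}\log t\to\beta$, the network follows the profile $\nu(k)=\Phi_\beta(km_\beta)$.*

**Theorem 2 (equilibrium).** *Assume (H1)–(H4). There is $\beta_*<\infty$ such that the following holds for any initial traces and weights and any times $t\ge e^{\beta_*T}$, however large.*

1. *If $m_\infty$ is the only fixed point of $\Psi_\infty$, the network follows the profile $\nu(k)=\Phi_\infty(km_\infty)$.*
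2. *In general, let $m^*$ be the greatest fixed point. For each $\epsilon>0$, the expected fraction of neurons with $x_i(t)\notin[\Phi_\infty(k_im_\infty)-\epsilon,\ \Phi_\infty(k_im^*)+\epsilon]$ tends to zero.*

The proofs are in the Supplementary Information. Every limiting profile solves (3).

### Forbidden rates and aging

A rate $x\in[\phi(0),1/\tau_r)$ is a root for exactly one field, namely $\hat h(x)=\phi^{-1}(x)/g(x)$. The derivative $U_h'(x)$ has the sign of $\hat h(x)-h$.

**Theorem 3.** *Assume (H3).*

1. *If $\hat h$ is strictly increasing, then $\Phi_\beta=\hat h^{-1}$ for every $\beta$.*
2. *Suppose that $\hat h(x_1)>\hat h(x_2)$ for some $x_1<x_2$. Then each $\Phi_\beta$, including $\Phi_\infty$, omits an open subinterval of $(x_1,x_2)$. Moreover, for small $\beta$ there is a threshold $h_\beta$, strictly decreasing in $\beta$, such that $\Phi_\beta(h)\ge x_2$ if and only if $h\ge h_\beta$.*
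3. *If $g$ is not constant on $(0,1/\tau_r)$, case 2 occurs for all sufficiently low $\mu_0$.*

*Proof.* Part 1 follows from $\hat h(\Phi_\beta(h))=h$. This identity also shows that $\hat h$ increases on the range of $\Phi_\beta$. In case 2 the range therefore cannot be dense in $(x_1,x_2)$.

Let $\bar h=\max_{[\phi(0),x_2]}\hat h>\hat h(x_2)$. The potential $U_{\bar h}$ is nonincreasing on $(0,x_2]$ and has negative derivative at $x_2$. Hence $x_2$ minimizes $U_h$ on $(0,x_2]$ for all $h$ slightly below $\bar h$. The barrier

$$\mathcal B(h)=\max_{x\le y\le x_2}\,[U_h(y)-U_h(x)]$$

is continuous, vanishes at $\bar h$, and is positive and strictly decreasing below $\bar h$. For $h$ slightly below $\bar h$, Lemma 3(i) gives $\Phi_\beta(h)\ge x_2$ if and only if $\mathcal B(h)\le\beta$. Take $h_\beta=\mathcal B^{-1}(\beta)$ and use monotonicity in $h$.

For part 3, choose $0<x_1<x_2<1/\tau_r$ with $g(x_1)<g(x_2)$. Since $\phi^{-1}(x)+\mu_0$ does not depend on $\mu_0$, we have $\hat h(x_1)/\hat h(x_2)\to g(x_2)/g(x_1)>1$ as $\mu_0\to-\infty$. ∎

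In case 2 and for small $\beta$, the fraction of neurons with rate at least $x_2$ in the profile of Theorem 1 is $\rho([h_\beta/m_\beta,\infty))$. Since $m_\beta$ is nondecreasing, this fraction increases strictly while the threshold lies in the interior of the support of $\rho$. The network then passes through a continuum of distinct solutions of (3).

**An example with pulses and a unique equilibrium.** Fix a neuron and a rule in case 2. Put $m_{\min}=f(\phi(0))\phi(0)$, so that $\Psi_\beta\ge m_{\min}$, and choose $k_{\max}>\bar h/m_{\min}$. Let $\rho=\rho^{\rm pre}$ be the mixture of the log-uniform laws on $[\delta,2\delta]$ and $[\delta,k_{\max}]$, with masses $1-\delta$ and $\delta$. For small $\delta$, (H4) holds in model P.

Write $\chi(h)=f(\Phi_\beta(h))\Phi_\beta(h)$. If $k$ is log-uniform on $[k',k'']$, the derivative of $\mathbb E\chi(km)$ with respect to $\log m$ is $[\chi(k''m)-\chi(k'm)]/\log(k''/k')$. Since $\chi(h)=m_{\min}+O(h)$, the Lipschitz constant of $\Psi_\beta$ on $[m_{\min},m_{\max}]$ is $O(\delta)$, uniformly in $\beta$. Thus (7) has a unique solution for every $\beta$, and $h_\beta/m_\beta\in(\delta,k_{\max})$ for small $\beta$. This network ages. Its equilibrium distribution has mass on both sides of a gap, although its degree distribution has connected support.

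### The Poisson hypothesis

If $D_u$ is replaced by an exponential variable with the same mean, (4) becomes $(e^p-1)/p=x/\phi(u)$. The roots of $x=\phi(hg(x))$ are unchanged, but the selected root can differ.

For an example, take $\phi(1)<x_1<x_2<1/\tau_r$ and $h>1$. Let $g=1/h$ below $x_1$ and $g=1$ above $x_2$, with linear interpolation. On $[x_1,1/\tau_r]$ the Poisson slope is bounded below uniformly in $h$, and beyond $1/\tau_r$ it is positive. For $x_1$ close to $1/\tau_r$, the Poisson potential is therefore minimized at $\phi(1)$ for every $h$.

For the true potential, $U_h(x_2)-U_h(\phi(1))\le\int_{\phi(1)}^{x_2}p(x,1)\,dx$. As $h\to\infty$, comparison with a Brownian motion with large drift gives $\mathbb Ee^{sD_h}\to e^{s\tau_r}$ for every $s$. Hence $p(x,h)\to-\infty$ for each $x\in(x_2,1/\tau_r)$, and $\Phi_\infty(h)>x_1$ for large $h$.

## Discussion

In the regime studied here, the large-degree equations of [1] are correct, but they are incomplete when neurons are bistable. The missing information is the potential (5). It determines the order in which mean-field solutions are visited, the exponential time scale of each, and the root adopted at equilibrium. A distribution that looks stationary over many trace time constants may therefore be far from equilibrium. Two neuron models with the same rate function may also have different equilibria.

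The results have limitations. We treated excitatory networks with weights of order $1/K$, so balanced networks and the finite-$K$ corrections of [1] are not covered. The simulations in [1], with $K=25$, lie outside the regime $K\gg\tau_p$. For pulses we used a sufficient condition for asynchrony that is unlikely to be sharp. Finally, when $\Psi_\infty$ has several fixed points, Theorem 2 only bounds the equilibrium.

## References

1. M. Vegué, A. Allard, P. Desrosiers. Firing rate distributions in plastic networks of spiking neurons. arXiv:2311.05442, 2023.
2. D. J. Amit, N. Brunel. Model of global spontaneous activity and local structured activity during delay periods in the cerebral cortex. *Cereb. Cortex* 7:237, 1997.
3. N. Brunel. Dynamics of sparsely connected networks of excitatory and inhibitory spiking neurons. *J. Comput. Neurosci.* 8:183, 2000.
4. M. Vegué, A. Roxin. Firing rate distributions in spiking networks with heterogeneous connectivity. *Phys. Rev. E* 100:022208, 2019.
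5. C.-C. Chen, D. Jasnow. Mean-field theory of a plastic network of integrate-and-fire neurons. arXiv:0906.4549, 2009.
6. F. Delarue, J. Inglis, S. Rubenthaler, E. Tanré. Global solvability of a networked integrate-and-fire model of McKean–Vlasov type. *Ann. Appl. Probab.* 25:2096, 2015.
7. Q. Cormier, E. Tanré, R. Veltz. Long time behavior of a mean-field model of interacting neurons. *Stochastic Process. Appl.* 130:2553, 2020.
8. Q. Cormier, E. Löcherbach, V. Schmutz. On large networks of integrate-and-fire neurons with short-term synaptic plasticity. arXiv:2607.16017, 2026.
9. B. Perthame, D. Salort, G. Wainrib. Distributed synaptic weights in a LIF neural network and learning rules. arXiv:1706.05796, 2017.
10. P. Helson, E. Tanré, R. Veltz. Mean-field analysis of a neural network with stochastic STDP. arXiv:2510.02545, 2025.
11. P. Robert, G. Vignoud. Averaging principles for Markovian models of plasticity. *J. Stat. Phys.* 183, 2021.
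12. A. Koulakov, S. Raghavachari, A. Kepecs, J. Lisman. Model for a robust neural integrator. *Nat. Neurosci.* 5:775, 2002.
13. M. Stern, H. Sompolinsky, L. F. Abbott. Dynamics of random neural networks with bistable units. arXiv:1409.2535, 2014.
14. D. G. Clark, L. F. Abbott. Theory of coupled neuronal-synaptic dynamics. arXiv:2302.08985, 2023.
15. J. A. Kromer, R. D. Pinto, B. Lindner, L. Schimansky-Geier. Noise-controlled bistability in an excitable system with positive feedback. *EPL* 108:20007, 2014.
16. M. Freidlin, A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 3rd ed., 2012.
17. Y. Kifer. Large deviations and adiabatic transitions for dynamical systems and Markov processes in fully coupled averaging. *Mem. Amer. Math. Soc.* 201, 2009.
18. M. Freidlin, L. Koralov. Metastability for non-linear random perturbations of dynamical systems. arXiv:0903.0430, 2009.
19. P. Glynn, W. Whitt. Large deviations behavior of counting processes and their inverses. *Queueing Syst.* 17:107, 1994.
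20. B. Ermentrout. Reduction of conductance-based models with slow synapses to neural nets. *Neural Comput.* 6:679, 1994.
21. L. Alili, P. Patie, J. L. Pedersen. Representations of the first hitting time density of an Ornstein–Uhlenbeck process. *Stoch. Models* 21:967, 2005.
22. S. Asmussen. *Applied Probability and Queues*. Springer, 2nd ed., 2003.

---

# Supplementary Information

Constants $C,c>0$ may change from line to line and do not depend on $T$, $K$, $N$ or time. Limits are taken along the sequence of networks, after all small parameters have been fixed.

## S1. Interspike intervals

Let $D(u,\theta)$ be $\tau_r$ plus the time needed by the process $dX=(\mu_0+u-X)\,dt+\sigma\,dB$ to go from $V_r$ to $\theta$. Put $D=\tau_r$ if $\theta\le V_r$. We use two standard facts, uniformly for $(u,\theta)$ in compact sets with $\theta>V_r$.

**(R1)** The law of $D$ depends continuously on $(u,\theta)$, has support $[\tau_r,\infty)$, and has a density bounded by $Ce^{-ct}$. Its mean is smooth in $(u,\theta)$. Moreover $C^{-1}e^{-\gamma t}\le\mathbb P(D>t)\le Ce^{-\gamma t}$, where $\gamma(u,\theta)>0$ is the principal eigenvalue of the process killed at $\theta$, and is continuous. These statements follow from the Siegert formula and the spectral representation in [21].

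**(R2)** The renewal measure $\Theta$ of $D$, including its atom at $0$, satisfies $|\Theta-\mathrm{Leb}/\mathbb ED|([t,\infty))\le Ce^{-ct}$ for $t\ge0$ [22, section VII.2]. The coupling proof uses only a uniform component of the law and an exponential moment, so the constants are locally uniform.

We construct the network so that neuron $j$ uses a fresh Brownian motion $B_{j,n}$ after its $n$th spike, and $B_{j,0}$ initially. This does not change its law. Let $D_{j,n}(u,\theta)$ be computed from $B_{j,n}$. It is nonincreasing in $u$ and nondecreasing in $\theta$.

**Lemma 1.** *Let $t_n\ge s$ and $t_{n+1}$ be consecutive spikes of neuron $j$, and let $J$ range over the intervals in $[s,t]$ of length at most $1$. For every $r\le t$:*

- *if $I_j(J)\le u|J|+\eta$ for all $J$, then $t_{n+1}\le r$ implies $t_n+D_{j,n}(u,V_\theta-2\eta)\le r$;*
- *if $I_j(J)\ge u|J|-\eta$ for all $J$, then $t_n+D_{j,n}(u,V_\theta+2\eta)\le r$ implies $t_{n+1}\le r$.*

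*Proof.* Let $r_0=t_n+\tau_r$ and $\Delta=I_j-u\,\mathrm{Leb}$. Until the next spike, $V_j(r)$ minus the comparison process equals

$$\int_{(r_0,r]}e^{-(r-v)}\Delta(dv)=\int_0^\infty e^{-y}\,\Delta\big([r-y,r]\cap(r_0,r]\big)\,dy.$$

This is at most $\int_0^\infty e^{-y}(1+y)\eta\,dy=2\eta$ in the first case, and at least $-2\eta$ in the second. ∎

By (R1), $s\mapsto-\log\mathbb Ee^{-sD}$ is a strictly concave increasing bijection from $(-\gamma,\infty)$ to $\mathbb R$. Its inverse $\Lambda(q;u,\theta)$ is jointly continuous and strictly convex in $q$, and satisfies $\mathbb Ee^{q-\Lambda D}=1$. Put

$$R(q,u)=\Lambda(q;u,V_\theta)/q,\qquad R(0,u)=\phi(u).$$

As $q$ runs through $\mathbb R$, $R$ increases strictly from $0$ to $1/\tau_r$. It also increases strictly with $u$, because $D$ decreases. Equation (4) says that $R(p,u)=x$, which proves the stated properties of $p$.

**Lemma 2.** *Let $n(t)$ count the renewals in $(0,t]$ with intervals $D(u,\theta)$. The first interval may be replaced by $D'$, defined like $D$ but with the process started at $-T$. For fixed $\ell>0$ and $t=\ell T$,*

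$$t^{-1}\log\mathbb Ee^{qn(t)}\to\Lambda(q;u,\theta),$$

*locally uniformly in $(q,u,\theta)$.*

*Proof.* Let $\tilde\Theta$ be the renewal measure of the tilted law $e^{q-\Lambda r}\mathbb P(D\in dr)$. For the undelayed process,

$$\mathbb Ee^{qn(t)}=e^{\Lambda t}\int_{[0,t]}e^{-\Lambda(t-r)}\,\mathbb P(D>t-r)\,\tilde\Theta(dr).$$

The integral is at most $C$, because $\Lambda+\gamma\ge c$ and $\tilde\Theta$ gives mass at most $x_{\max}$ to unit intervals. The tilted law has an exponential tail, so $\tilde\Theta([t-M,t])\ge1/2$ for some fixed $M$. Hence the integral is also at least $c$.

At time $1+\log T$, the unkilled process started at $-T$ has a density bounded in $L^2$ of its stationary law. The killed semigroup has norm $e^{-\gamma r}$ on that space. Therefore $\mathbb P(D'>r)\le T^Ce^{-\gamma r}$. Conditioning on $D'$ shows that the delay changes $\mathbb Ee^{qn(t)}$ by a factor between $T^{-C}$ and $T^C$. ∎

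## S2. The selection map

The *rise* of $U$ on an interval is the supremum of $\int_x^yU'$ over $x\le y$ in that interval. Its *fall* is the supremum of $-\int_x^yU'$.

**Lemma 3.** *Let $b=\Phi_\beta(h)$.*

(i) *The point $b$ is the largest one that minimizes $U_h$ on $(0,b]$ and for which the rise on $(0,b]$ is at most $\beta$. It satisfies $b=\phi(hg(b))$ and is nondecreasing in $h$ and $\beta$.*

(ii) *If $\beta<\infty$, there is $z\in(b,x_{\max}]$ with $U_h>U_h(b)$ on $(b,z]$ and $U_h(z)-U_h(b)>\beta$.*

(iii) *If $h'>h$, or if $h'=h=0$, then $U_{h'}>U_{h'}(b)$ on $(0,b)$, and the rise of $U_{h'}$ on $(0,b]$ is less than $\beta$.*

(iv) *There is $\beta_1<\infty$ such that, for $h\le k_{\max}m_{\max}$, we have $\Phi_{\beta_1}(h)=\Phi_\infty(h)$ and the fall of $U_h$ on $[\phi(0),x_{\max}]$ is less than $\beta_1$.*

*Proof.* The potential decreases below $\phi(0)$ and increases near $1/\tau_r$. If $z_\beta<1/\tau_r$, then $U_h(z_\beta)=U_h(b)+\beta$. Thus $b$ is an interior minimum, and hence a root. For (ii), take a suitable $z$ just above $z_\beta$, or $z=x_{\max}$ if $z_\beta=1/\tau_r$.

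The point $b$ has the two properties in (i). Any point with these properties is at most $z_\beta$, and it cannot exceed the largest minimizer $b$. Increasing $h$ strictly decreases $U_h'$. This preserves both properties and makes them strict, since the rise is attained on the compact set $\phi(0)\le x\le y\le b$. Monotonicity and (iii) follow. The case $h'=0$ is immediate because $b=\phi(0)$.

For (iv), note that $U_h$ increases beyond $\phi(u_{\max})$, and take $\beta_1=1+\max_h\int_{\phi(0)}^{\phi(u_{\max})}|U_h'|$. ∎

## S3. Slow dynamics of the traces

Fix $h\ge0$ and write $U=U_h$. The input of neuron $j$ is *$(h,\eta)$-low* on $[s,t]$ if

$$I_j(J)\le h\,g(x_j(\inf J))\,|J|+\eta$$

for all intervals $J\subset[s,t]$ of length at most $1$. It is *$(h,\eta)$-high* if $I_j(J)\ge hg(x_j(\inf J))|J|-\eta$ for all such $J$ and $V_j\ge-T$ on $[s,t]$. The input may depend arbitrarily on the past of the network.

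**Proposition 4.** *Fix $b\in(0,1/\tau_r)$, $\beta\in(0,\infty)$ and $\delta>0$, and consider one of the following cases.*

(a) *For some $z$, $U>U(b)$ on $(b,z]$ and $U(z)-U(b)>\beta$. Let $t-s\le e^{\beta T}$. Neuron $j$ fails if its input is low, $x_j(s)\le b$ and $x_j(t)>b+\delta$.*

(b) *$U>U(b)$ on $(b,x_{\max}]$, and the fall on $[b,x_{\max}]$ is less than $\beta$. Let $t-s\ge e^{\beta T}$. Neuron $j$ fails if its input is low and $x_j(t)>b+\delta$.*

(c) *$U>U(b)$ on $(0,b)$, and the rise on $(0,b]$ is less than $\beta$. Let $t-s\ge e^{\beta T}$. Neuron $j$ fails if its input is high and $x_j(t)<b-\delta$.*

*Then there are $\eta>0$ and $\epsilon_T\to0$ such that, for all such deterministic $s,t$ and every set $\mathcal S$ of neurons,*

$$\mathbb P(\text{all neurons in }\mathcal S\text{ fail})\le\epsilon_T^{|\mathcal S|}.$$

*Proof.* We first treat (a) and (b).

**Step 1: a monotone chain.** Cut $[s,t]$ into windows of length $\ell T$, with $\ell$ small, and take $\eta=\ell$. A trace moves by at most $C\ell$ in a window. We may therefore ignore the last incomplete window if we replace $\delta$ by $\delta/2$.

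Suppose that a window starts with $x_j=y$ and that the input is low. Then $I_j(J)\le hg(y)|J|+C\ell$ throughout the window. By Lemma 1, the neuron fires at most $1+n(hg(y),V_\theta-C\ell)$ spikes. Here $n(u,\theta)$ counts the renewals in time $\ell T$ generated by the neuron's unused Brownian motions. The trace ends the window below

$$M(y)=(1-\ell)y+\frac{n(hg(y),V_\theta-C\ell)}T+C\ell^2.$$

Put $\bar M(x)=\sup_{0\le y\le x}M(y)$. Since $|M(y)-y|\le C_1\ell$, only $y\ge x-2C_1\ell$ matter in the supremum. As $n$ is nondecreasing in $u$,

$$\bar M(x)-x\le\Delta:=\frac{n(hg(x)+C\ell,\,V_\theta-C\ell)}T-\ell x+C\ell^2.$$

Let $(X_k)$ be the Markov chain obtained by applying independent copies of $\bar M$ and projecting onto $[b,x_{\max}]$. Its transition operator $P$ preserves nondecreasing functions.

Given the past at the start of a window, the maps $M$ of different neurons are independent and have a fixed law. Let $v\ge0$ be nondecreasing. On the event that the inputs are low, the product $\prod_{j\in\mathcal S}v(x_j\vee b)$ at the end of the window thus has conditional expectation at most $\prod_{j\in\mathcal S}(Pv)(x_j\vee b)$, evaluated at its start. Iterating over the $k$ windows gives

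$$\mathbb P(\text{all fail})\le\mathbb P(X_k>b+\delta/2)^{|\mathcal S|},$$

with $X_0=b$ in case (a) and $X_0=x_{\max}$ in case (b).

**Step 2: a drift inequality.** Let $w$ be continuous and finite on $[b,x_{\max}]$, with $w<U'$. Let $W$ be Lipschitz, with $W(b)=0$ and $W'\le w$ almost everywhere, and put $F(x)=\int_b^xe^{TW(y)}dy$. We claim that, for small $\ell$ and large $T$,

$$PF(x)-F(x)\le-\frac cT\,e^{TW(x)}+e^{C_2\ell T}, \tag{S1}$$

where $C_2$ does not depend on $\ell$.

For $x<b+C_1\ell$ this follows from the Lipschitz bound on $W$. For larger $x$, choose $\kappa>0$ such that $w+3\kappa<U'$ everywhere. Take $q\in\{w(x)+\kappa,\,w(x)+3\kappa\}$ with $|q|\ge\kappa$. By compactness, $R(q,hg(x))\le x-c$. For small $\ell$ we have $W'\le q$ within distance $C_1\ell$ of $x$. For steps of either sign, it follows that

$$F(X_1)-F(x)\le e^{TW(x)}\int_0^{X_1-x}e^{Tqy}\,dy\le e^{TW(x)}\,\frac{e^{Tq\Delta}-1}{Tq}.$$

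By Lemma 2 and the continuity of $\Lambda$, the quantity $(\ell T)^{-1}\log\mathbb Ee^{Tq\Delta}$ is uniformly as close as we wish to $q\,[R(q,hg(x))-x]$. Thus $\mathbb Ee^{Tq\Delta}\le1/2$ if $q>0$, and $\mathbb Ee^{Tq\Delta}\ge2$ if $q<0$. Both cases give (S1).

Summing (S1) up to a stopping time $\vartheta\le n$ yields

$$\mathbb EF(X_\vartheta)+\frac cT\,\mathbb E\sum_{k<\vartheta}e^{TW(X_k)}\le F(X_0)+n\,e^{C_2\ell T}. \tag{S2}$$

We now take $w=\min(U',M_0)-1/M_0$ and $\tilde U(x)=\int_b^xw$. As $M_0\to\infty$, the integrals of $w$ increase to those of $U'$. By compactness, the strict inequalities in the hypotheses hold for $\tilde U$ with a uniform margin when $M_0$ is large, provided the comparison with $U(b)$ is restricted to $x\ge b+\delta/2$.

**Step 3: case (a).** We may assume $b+\delta<z$. Take $W=\tilde U$, so that $W\ge c_0$ on $[b+\delta/2,z]$ and $W(z)\ge\beta+2c_0$ for some $c_0>0$. Choose $\ell$ with $C_2\ell<c_0/2$. Let $n=\lceil e^{\beta T}\rceil$, and let $\vartheta$ be the smaller of $2n$ and the first index with $X_k\ge z$.

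Since $F(b)=0$ and $F(z)\ge e^{(\beta+c_0)T}$, inequality (S2) gives $\mathbb P(\vartheta<2n)\to0$. It then gives

$$\frac1n\sum_{k=n}^{2n-1}\mathbb P(X_k>b+\delta/2)\le\mathbb P(\vartheta<2n)+CT\,e^{-c_0T/2}\to0.$$

A monotone chain started at its lowest state is stochastically increasing. The same bound therefore holds for each $k\le n$.

**Step 4: case (b).** Take

$$W(x)=\tilde U(x)-\Big(\max_{[b,x]}\tilde U-\beta\Big)^+.$$

Then $W'\le w$ and $W\le\beta$. Also $W(x)$ is the minimum of $\tilde U(x)$ and $\beta-[\max_{[b,x]}\tilde U-\tilde U(x)]$, so $W\ge c_0>0$ on $[b+\delta/2,x_{\max}]$. Choose $C_2\ell<c_0/2$ and $\vartheta=n=\lfloor e^{\beta T}/(\ell T)\rfloor$. By (S2),

$$\frac1n\sum_{k<n}\mathbb P(X_k>b+\delta/2)\le CTe^{-c_0T}\Big(\frac{x_{\max}e^{\beta T}}n+e^{C_2\ell T}\Big)\to0.$$

A monotone chain started at its highest state is stochastically decreasing. The same bound therefore holds for each $k\ge n$.

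**Step 5: case (c).** The argument of Lemma 1 also applies to the interval in progress at the start of a window, where $V_j\ge-T$. It bounds the spike count from below by the delayed renewal count of Lemma 2, with threshold $V_\theta+C\ell$. Define $M$ with this count and with $-C\ell^2$, replace $\bar M(x)$ by $\inf_{x\le y\le x_{\max}}M(y)$, and project onto $[0,b]$. Now $q>U'(x)$ implies $R(q,hg(x))>x$. Steps 1, 2 and 4 therefore apply after the reflection $x\mapsto-x$, $q\mapsto-q$. ∎

## S4. Fast dynamics of the network

**Lemma 5.** *There is $\Gamma\ge\sup_{[0,u_{\max}]}\phi'$, depending only on the parameters of a single neuron and on $u_{\max}$, with the following property. Fix $\epsilon>0$ and then $L$ large. Let $s$ be deterministic, let $u_j\in[0,u_{\max}]$ and $c_j\in[0,1]$ be known at time $s$, and let $\eta_j\in(0,2u_{\max}]$ be deterministic.*

*Outside an event of probability at most $CNe^{-cK}$, the following implication holds. If $|I_j(J)-u_j|J||\le\eta_j$ for all $j$ and all intervals $J\subset[s,s+2L]$ of length at most $1$, then*

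$$\Big|\frac1K\sum_ja_{ij}c_j\big(\xi_j(J-d_j)-\phi(u_j)|J|\big)\Big|\le\frac\Gamma K\sum_ja_{ij}\eta_j+\epsilon \tag{S3}$$

*for all $i$ and all intervals $J\subset[s+L,s+2L]$ of length at most $1$.*

*Proof.* Since $c_j\ge0$, it suffices to treat finitely many half-open intervals $J$ of length at most $2$, with endpoints on a fine grid, and to obtain an error $C\epsilon$. Fix such a $J$ and a neuron $i$.

**A telescoping identity.** Let $\Theta_j$ be the renewal measure of $D_{u_j}$, and put $\psi_j(r)=\Theta_j(J-d_j-r)$. Then

$$\psi_j(r)=1_{J-d_j}(r)+\bar\psi_j(r),\qquad\bar\psi_j(r):=\mathbb E\psi_j(r+D_{u_j}).$$

We can write $\psi_j(r)=\int1_{\{r\le y\}}\pi_j(dy)$, where $\pi_j$ is the difference of two translates of the reflection of $\Theta_j$. It is supported in $(-\infty,s+2L]$. By (R2), its total mass $|\pi_j|(\mathbb R)$ is bounded independently of $L$.

Let $t_1<t_2<\cdots$ be the spikes of $j$ after $s$. Write $D_n$ and $D_n^\pm$ for the comparison intervals that start at $t_n$, with drive $u_j$ and thresholds $V_\theta$ and $V_\theta\pm2\eta_j$. Summing over $t_n\le s+2L$,

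$$\xi_j(J-d_j)=\psi_j(t_1)+\sum_n\big[\psi_j(t_n+D_n)-\bar\psi_j(t_n)\big]+\sum_n\big[\psi_j(t_{n+1})-\psi_j(t_n+D_n)\big]. \tag{S4}$$

Under the hypothesis on the inputs, Lemma 1 bounds the absolute value of the $n$th term of the last sum by

$$\zeta_{j,n}=\int1_{\{D_n^-\le y-t_n<D_n^+\}}\,|\pi_j|(dy).$$

**Concentration.** List the spikes of the whole network chronologically, breaking ties by index. At each spike, reveal the entire Brownian motion that starts there. The time and label of the next spike are determined by what has been revealed, and its Brownian motion is independent of that information.

In this filtration the terms of the first sum in (S4) are bounded martingale differences. So are the $\zeta_{j,n}$ minus their conditional means. The neurons presynaptic to $i$ contribute at most $CLK$ terms. By Azuma's inequality, both centered sums, weighted by $a_{ij}c_j/K$, are at most $\epsilon$ in absolute value outside an event of probability $Ce^{-cK}$.

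**The conditional means.** For any times $t_n$ separated by at least $\tau_r$, we claim that

$$\sum_n\mathbb P(D^-\le y-t_n<D^+)\le C\eta_j. \tag{S5}$$

If $\eta_j>(V_\theta-V_r)/4$, this follows from the exponential tail of $D^+$. Otherwise let $\varphi^-$ be the density of $D^-$. By the strong Markov property, $D^+-D^-$ is independent of $D^-$. The left side of (S5) therefore equals

$$\int_0^\infty\mathbb P(D^+-D^->r)\sum_n\varphi^-(y-t_n-r)\,dr\le C\,\mathbb E(D^+-D^-)\le C\eta_j,$$

by (R1). Integrating against $|\pi_j|$, the conditional means of the $\zeta_{j,n}$ sum to at most $\Gamma\eta_j$, with $\Gamma$ independent of $L$ and $\epsilon$.

**The first term.** If $t_1\le s+L/2$, then $|\psi_j(t_1)-\phi(u_j)|J||\le Ce^{-cL}$ by (R2). Otherwise, since the input is excitatory, some interval of neuron $j$ that began at a time $r\le s$ has $D_{j,n}(0,V_\theta)>s+L/2-r$. For each neuron, the conditional probabilities of these events sum to at most $Ce^{-cL}$.

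For adapted events $E_k$ with conditional probabilities $P_k$, the process $\exp\sum_k[1_{E_k}-(e-1)P_k]$ is a supermartingale. For large $L$, at most $\epsilon K$ presynaptic neurons therefore have $t_1>s+L/2$, outside an event of probability $e^{-\epsilon K/2}$. Since $\psi_j$ is bounded, a union bound over $i$ and $J$ completes the proof. ∎

By (H1), errors of size $e^{-cK}$ or $e^{-cT^2}$ can be summed over all neurons and over $e^{O(T)}$ integer times. We use this repeatedly below. Put $Q(x,h)=f(x)\phi(hg(x))$.

**Proposition 6.** *Assume (H1)–(H4). There are adapted fields $h_i(t)\in[0,k_im_{\max}]$ that change by $o(1)$, uniformly, over time intervals of bounded length, and have the following property. Put*

$$G_i(t)=\frac1K\sum_ja_{ij}\,Q(x_j(t),h_j(t)).$$

*Let $\mathcal K$ be the point mass at $0$ in model P and the exponential law of mean $\tau_s$ in model S. For each $\epsilon>0$ there is a constant $t_0$ such that, on any deterministic time range of length $e^{O(T)}$ after $t_0$, with probability tending to one, for all $i$ and $t$:*

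$$\big|I_i(J)-h_i(t)g(x_i(t))|J|\big|\le\epsilon\quad\text{for all intervals }J\subset[t,t+1], \tag{S6}$$

$$\Big|h_i(t)-\int_{[0,t]}G_i(t-r)\,\mathcal K(dr)\Big|\le\epsilon,\qquad V_i(t)\ge-T. \tag{S7}$$

*Proof.* Refractoriness and (2) give the deterministic bounds

$$|x_i(t)-x_i(s)|\le\frac{C(1+|t-s|)}T,\qquad|\omega_{ij}(t)-f(x_j(t))g(x_i(t))|\le C\Big(e^{-ct}+\frac1T\Big). \tag{S8}$$

For the voltage bound, return to (1) and put $Z_i(t)=\int_0^te^{-(t-r)}dB_i(r)$. Excitatory input gives $V_i(t)\ge-C-2\sigma\sup_{r\le t}e^{-(t-r)}|Z_i(r)|$. The supremum of $|Z_i|$ on a unit interval has uniformly Gaussian tails. Hence $V_i<-T$ occurs in a given unit interval with probability at most $Ce^{-cT^2}$.

**Model S.** Define $h_i(0)=0$ and

$$\tau_s\,dh_i=-h_i\,dt+\frac1K\sum_ja_{ij}f(x_j)\,\xi_j(dt-d_j).$$

The fields change by $O(1/\tau_s)$ per unit time. By (S8), $y_i-h_ig(x_i)=O(1/\tau_s+\tau_s/T)$, which proves (S6).

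For a small $\epsilon'$, apply Lemma 5 with $u_j=h_j(s)g(x_j(s))$, $c_j=f(x_j(s))/f(x_{\max})$ and $\eta_j=\epsilon'$. On each unit interval, the source term of $h_i$ then differs from $\int G_i$ by at most $C\epsilon'$. Now convolve with the density of $\mathcal K$, which is constant on unit intervals up to a factor $1+o(1)$. The first $O(L)$ time units and the times before $t-T$ contribute $o(1)$. This proves (S7).

**Model P.** For given traces, consider the map

$$h\mapsto\Big(\frac1K\sum_ja_{ij}Q(x_j,h_j)\Big)_i$$

on $\prod_i[0,k_im_{\max}]$. By (H2) and (H4), there is $\varrho<1$ such that eventually $\Gamma\omega_{\max}K^{-1}\sum_ja_{ij}k_j\le\varrho k_i$ for all $i$. The map is thus a monotone contraction for the norm $\max_i|h_i|/k_i$. Let $h(t)$ be its fixed point for the traces $x(t)$. It is uniformly Lipschitz in the traces, and $h_i=G_i$ exactly.

Suppose that the left side of (S6) is at most $k_i\eta$ for all $i$ on some time range. This always holds with $\eta=\omega_{\max}x_{\max}$. Apply Lemma 5 with $u_j,c_j$ as above and $\eta_j=k_j\eta+\epsilon'$. By (S8), for large $s$ and $J\subset[s+L,s+2L]$, the input $I_i(J)$ is within $\epsilon'$ of

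$$g(x_i(s))\,\frac1K\sum_ja_{ij}f(x_j(s))\,\xi_j(J-d_j).$$

Inequality (S3) and the fixed-point equation then improve $\eta$ to $\varrho\eta+C\epsilon'$, on a range shortened by $O(L)$ at each end. Choose $\epsilon'$ small and repeat a fixed number of times, starting from a correspondingly larger range. This proves (S6). ∎

## S5. Proof of Theorems 1 and 2

Say that *the fields are at most $m$* on a set of times if $h_j\le k_jm$ there for every $j$, and define *at least $m$* likewise. The function $Q$ is Lipschitz and nondecreasing in both variables, and $Q(\Phi_\beta(h),h)=f(\Phi_\beta(h))\Phi_\beta(h)$.

**Lemma 7.** *Fix $\beta\in(0,\infty)$, $m\in[0,m_{\max}]$ and $\epsilon>0$. There are $\beta'<\beta<\beta''$ and $t_0$ such that the following hold with probability tending to one, for all $i$ and all $t$ in a deterministic range of length $e^{O(T)}$. All time intervals are taken in $[t_0,\infty)$.*

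(a) *If the initial traces vanish, $t\le e^{\beta''T}$, and the fields are at most $m$ on $[t_0,t]$, then $G_i(t)\le k_i(\Psi_\beta(m)+\epsilon)$.*

(b) *If the fields are at most $m$ on $[t-e^{\beta_1T}-1,t]$, then $G_i(t)\le k_i(\Psi_\infty(m)+\epsilon)$.*

(c) *If the fields are at least $m$ on $[t-e^{\beta'T}-1,t]$, then $G_i(t)\ge k_i(\Psi_\beta(m)-\epsilon)$.*

*Proof.* It suffices to treat integer times, since $G_i$ changes by $o(1)$ in unit time. Partition $[k_{\min},k_{\max}]$ into cells $[k',k'']$ of length at most $\delta<k_{\min}$. To the neurons of each cell, apply the corresponding case of Proposition 4 with

- $h=k''m$ and $b=\Phi_\beta(h)$ in case (a);
- $h=k''m$ and $b=\Phi_\infty(h)$ in case (b);
- $h=k'm$ and $b=\Phi_\beta((k'-\delta)m)$ in case (c).

Lemma 3 verifies the hypotheses. These are finitely many strict inequalities, so we may replace $\beta$ by $\beta''$ in (a) and by $\beta'$ in (c). Proposition 6, with sufficiently small error, shows that the inputs are low or high as required. In case (a), $x_j(t_0)=O(1/T)\le b$.

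The probability that at least $\delta^2K$ of the neurons in a given cell that are presynaptic to $i$ fail is at most

$$2^{k_{\max}K}\epsilon_T^{\delta^2K}\le e^{-K}.$$

We can sum this over cells, neurons and times. With $O(1/\delta)$ cells, the failing neurons contribute $O(\delta)$ to $G_i$. Every other neuron satisfies $Q(x_j,h_j)\le f(b)b+C\delta$ in cases (a) and (b), and $Q(x_j,h_j)\ge f(b)b-C\delta$ in case (c).

By (H2), the resulting bounds on $G_i/k_i$ are, up to $O(\delta)+o(1)$, upper or lower Riemann sums for (7). The integrand is monotone and $\rho^{\rm pre}$ is atomless, so these sums converge as $\delta\to0$. ∎

**Lower bound on the fields.** Fix $\underline m\in(0,m_\beta)$. Choose $\epsilon$ with $\Psi_\beta(m)-m\ge4\epsilon$ on $[0,\underline m]$. The fields are always at least $0$. The mass of $\mathcal K$ beyond $T$ tends to zero, so Lemma 7(c) and (S7) improve a lower bound $m\le\underline m$ to $m+2\epsilon$ after a waiting time $e^{\beta'T}+T+1$. A fixed number of steps reaches $\underline m$. Thus, with probability tending to one, the fields are at least $\underline m$ on any given range of length $e^{O(T)}$ after time $e^{\tilde\beta T}$, for some $\tilde\beta<\beta$. This holds for all initial traces and weights.

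**Upper bound for Theorem 1.** By nondegeneracy, choose $\bar m>m_\beta$ arbitrarily close to $m_\beta$, and then $\epsilon>0$, with $\Psi_\beta(\bar m)\le\bar m-4\epsilon$.

At time $t_0$ the fields are at most $\bar m-\epsilon$. In model S they are $o(1)$. In model P we have $x_j(t_0)\le\phi(0)\le\Phi_\beta(k_j\bar m)$. The monotone contraction defining the fields therefore maps the vector $(k_i\bar m)_i$ below $(k_i(\bar m-\epsilon))_i$, and its fixed point also lies below the latter.

Suppose that the bound $\bar m$ first fails at a time $t^*\le e^{\beta''T}$. Before $t^*$, Lemma 7(a) and (S7) give $h_i\le k_i(\Psi_\beta(\bar m)+2\epsilon)\le k_i(\bar m-2\epsilon)$. This is a contradiction, because the fields change by $o(1)$ in unit time. Hence the fields are at most $\bar m$ on $[t_0,e^{\beta''T}]$, with probability tending to one.

**Upper bound for Theorem 2.** Fix $\bar m\in(m^*,m_{\max})$. Choose $\epsilon$ with $m-\Psi_\infty(m)\ge4\epsilon$ on $[\bar m,m_{\max}]$. The fields are always at most $m_{\max}$. Lemma 7(b) and (S7) improve an upper bound $m\ge\bar m$ to $m-2\epsilon$ after a waiting time $e^{\beta_1T}+T+1$. A fixed number of steps reaches $\bar m$.

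Take $\beta_*=\beta_1+2$, and use the lower bound with $\beta=\beta_1$, for which $\Psi_{\beta_1}=\Psi_\infty$. For any $t\ge e^{\beta_*T}$, run both iterations on the last $e^{(\beta_1+1)T}$ time units before $t$. With probability tending to one, the fields then lie between $\underline m$ and $\bar m$ on $[t-2e^{\beta_1T},t]$. The estimates do not depend on the position of this interval, so $t$ may be arbitrarily large.

**Conclusion.** Consider a sequence of neurons with $k_i\to k$. Apply Proposition 4 to this single neuron, with fields slightly above $k\bar m$ and slightly below $k\underline m$. Then let $\underline m$ and $\bar m$ tend to their limits. In Theorem 1 this gives

$$\Phi_\beta(km_\beta-)-o(1)\le x_i(t)\le\Phi_\beta(km_\beta+)+o(1)$$

in probability, where the signs denote one-sided limits. In Theorem 2 it gives the same bounds with $\Phi_\infty(km_\infty-)$ and $\Phi_\infty(km^*+)$.

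A monotone function has countably many discontinuities, and they have zero mass under $\rho$ and $\rho^{\rm pre}$. By (H2) and boundedness, the claims about the traces follow, on average over neurons and over either end of the edges. The claim about the weights follows from (S8). Finally, integrating (2) gives

$$\frac{\xi_i((t-T,t])}T=x_i(t)-x_i(t-T)+\frac1T\int_{t-T}^tx_i(r)\,dr.$$

The preceding argument applies to every sequence of times in $[t-T,t]$, so the spike counts have the same limit as the traces. ∎

**Rules that are monotone only at low rates.** Sections S1–S4 do not use the monotonicity of $g$, once $g(x_{\max})$ is replaced by $\max g$ in the constants. Suppose that $g$ is nondecreasing only on $[0,x^*]$, where $x^*>\Phi_\beta(k_{\max}m)$ for some $m>m_\beta$. Lemma 7(a) and the upper bound for Theorem 1 then use monotonicity only on $[0,x^*]$. They also show that all but $O(\delta K)$ presynaptic traces of each neuron lie in that interval up to time $e^{\beta''T}$, which is all that Lemma 7(c) needs. Theorem 1 therefore remains valid. For the rule of [1], one may take $x^*=\min(\sqrt{\varepsilon_0},x_{\max})$.
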